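\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bp}{{\bf p}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}

\title{An Elementary Convergence Proof for Semi-Randomized Augmented Kaczmarz Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated greedy randomized augmented Kaczmarz (AGRAK) method of [{\sc S. Li and G. Wu}, arXiv:2310.14175] and its sampled variant are solvers for inconsistent linear systems. Their convergence for $\|A\|_F^2\gg1$ was deduced there from several earlier convergence theorems, with one term omitted. In this work, we give a short, self-contained proof that omits nothing. First, we obtain the one-step estimates from the Pythagorean theorem, and linear convergence by adding one term to the squared error. The hypothesis $\|A\|_F^2\gg1$ becomes $\|A\|_F^3>3\kappa(m+\kappa)$, where $m$ is the number of rows and $\kappa=\|A\|_F^2\|A^\dagger\|_2^2$. Second, we treat simple random sampling by one counting inequality. Third, we show that the original statement needs the two corrections that we make. Its factor for column steps is not always valid, and no lower bound on $\|A\|_F$ alone prevents divergence in mean square.
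\end{abstract}

\section{Introduction}
\setcounter{equation}{0}

We are concerned with the possibly inconsistent linear system
\begin{equation}\label{sys}
A\bx=\bb,
\end{equation}
where $\bb\in\mathbb{C}^m$, and $A\in\mathbb{C}^{m\times n}$, $m,n\ge2$, has neither a zero row nor a zero column. The aim is to compute $\bx_\star=A^\dagger\bb$. For consistent systems, Strohmer and Vershynin \cite{SV} proved that the randomized Kaczmarz method converges linearly in expectation. For inconsistent systems it only reaches a neighborhood of $\bx_\star$, whose size was bounded by Needell \cite{Ne}.

To remove this limitation, Zouzias and Freris \cite{ZF} used a second sequence $\bz_k$, which approximates $\bz_\star=\bb-A\bx_\star$ by random column projections. Greedy relatives of this extended method appear in \cite{PP,ZXL}. In these methods $\bz_k$ evolves independently of $\bx_k$, so the two sequences can be analyzed one after the other. Bai and Wu \cite{BW21} coupled them in the greedy randomized augmented Kaczmarz (GRAK) method, each step of which is an orthogonal projection for a consistent augmented system.

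Li and Wu \cite{LW} combined the augmented system with the selection rules of Jiang, Wu and Jiang \cite{JWJ}, and inserted a randomized Kaczmarz update after each column projection. This gives the AGRAK method and its variant with simple random sampling. Their main theorem asserts convergence when $\|A\|_F^2\gg1$, with one-step factors that for AGRAK are below the factor of GRAK. We know of no other proof of it. Theirs relies on the convergence theorems in \cite{JWJ,Ne}, on the spectral bound for the augmented matrix in \cite{BW21} and, for sampling, on the law of large numbers. However, it discards a term that can outweigh the gain of a step. It also uses an estimate that requires $\bz_k-\bz_\star$ to lie in the range of $A$, a property that row steps destroy.

This paper makes three contributions. First, we analyze AGRAK directly, using the Pythagorean theorem, the Cauchy--Schwarz inequality, and the fact that a maximum dominates an average. Second, we extend the proof to sampling by comparing two binomial coefficients. Third, we show that the theorem of \cite{LW} is false if read literally, so that what we prove is necessarily a corrected form. The row estimate for AGRAK is unchanged. The column estimate holds as printed when $\|A\|_F^2\gg1+\lambda_{\min}(A^HA)$, but can fail otherwise; we give a replacement that holds for every $A$. For convergence, the threshold on $\|A\|_F$ depends on $m$ and on the conditioning of $A$, and it cannot be an absolute constant.

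Section 2 recalls the methods and the statement in \cite{LW}. Section 3 contains the whole convergence proof. Section 4, which that proof does not use, gives the two counterexamples, and Section 5 concludes the paper.

We use the following notation. The $i$th row and $j$th column of $A$ are $A^{(i)}$ and $A_{(j)}$, its range is $\mathcal{R}(A)$, and $P=AA^\dagger$ is the orthogonal projector onto $\mathcal{R}(A)$. The Euclidean norm is $\|\cdot\|$, and ${\bf e}_i$ is the $i$th coordinate vector. Let $\lambda=\lambda_{\min}(A^HA)$ be the smallest nonzero eigenvalue of $A^HA$, and put
\[
F=\|A\|_F^2,\qquad \kappa=F/\lambda,\qquad N=m+n.
\]
We write $\E_k$ for expectation conditional on the first $k$ iterations. The errors are
\[
\bu_k=\bz_k-\bz_\star,\qquad \bv_k=\bx_k-\bx_\star,\qquad \err_k=\|\bu_k\|^2+\|\bv_k\|^2 .
\]

\section{The AGRAK method and its variant with simple random sampling}
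\setcounter{equation}{0}

The pair $(\bz_\star,\bx_\star)$ satisfies the $N$ equations $\bz+A\bx=\bb$, $A^H\bz=0$. Their squared row norms are $w_i=1+\|A^{(i)}\|^2$ for $i\le m$ and $w_{m+j}=\|A_{(j)}\|^2$ for $j\le n$, with sum $m+2F$. The squared distances from $(\bz_k,\bx_k)$ to the corresponding hyperplanes are the {\it scores}
\[
g_i=\frac{|\bb^{(i)}-\bz_k^{(i)}-A^{(i)}\bx_k|^2}{w_i},\qquad
g_{m+j}=\frac{|A_{(j)}^H\bz_k|^2}{w_{m+j}}.
\]
The following algorithm covers both methods of \cite{LW}; AGRAK is the case $s=N$.

\begin{algorithm}\label{alg}
{\bf The semi-randomized augmented Kaczmarz method} {\rm\cite{LW}}\\
{\bf Input:} $A$, $\bb$, a sample size $1\le s\le N$, $\bx_0\in\mathcal{R}(A^H)$ and $\bz_0\in\mathbb{C}^m$. The standard start is $\bx_0=0$, $\bz_0=\bb$.\\
{\bf 1.} for $k=0,1,2,\ldots$ do\\
{\bf 2.} Draw a uniformly random $s$-element subset of $\{1,\ldots,N\}$, and let $t_k$ be an element of it with the largest score.\\
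{\bf 3.} (Row step.) If $t_k=i\le m$, set
\[
\begin{bmatrix}\bz_{k+1}\\ \bx_{k+1}\end{bmatrix}
=\begin{bmatrix}\bz_{k}\\ \bx_{k}\end{bmatrix}
+\frac{\bb^{(i)}-\bz_k^{(i)}-A^{(i)}\bx_k}{w_i}
\begin{bmatrix}{\bf e}_i\\ (A^{(i)})^H\end{bmatrix}.
\]
{\bf 4.} (Column step.) If $t_k=m+j$, draw a row $i$ with probability $\|A^{(i)}\|^2/F$ and set
\[
\bz_{k+1}=\bz_k-\frac{A_{(j)}^H\bz_k}{\|A_{(j)}\|^2}A_{(j)},\qquad
\bx_{k+1}=\bx_k+\frac{\bb^{(i)}-\bz_{k+1}^{(i)}-A^{(i)}\bx_k}{\|A^{(i)}\|^2}(A^{(i)})^H .
\]
{\bf 5.} end for
\end{algorithm}

The constants used in \cite{BW21,LW} are
\begin{gather*}
\eta=\min\Big\{1,\big(\sqrt{\lambda+1/4}-1/2\big)^2\Big\},\qquad \gamma=m+2F-\min_t w_t,\\
\beta=1-\frac{\eta}{2}\Big(\frac1\gamma+\frac1{m+2F}\Big),\quad
\tilde\beta=1-\frac\eta\gamma,\quad
\alpha=1-\frac\lambda F,\quad
\delta=1-\frac{\lambda}{F-\min_j\|A_{(j)}\|^2}.
\end{gather*}
Here $\beta$ is the factor that Bai and Wu obtained for GRAK. Theorem 3.1 of \cite{LW} assumes that $F\gg1$, so that $\delta\,\E\|\bu_k\|^2/F=o(Q_k)$, where $Q_k=\alpha\E\|\bv_k\|^2+\delta\E\|\bu_k\|^2$. It makes three assertions about AGRAK with the standard start:
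\begin{itemize}
\item[(a)] a row step contracts the expected squared error by the factor $\tilde\beta$;
\item[(b)] a column step gives $\E\err_{k+1}\le Q_k+o(Q_k)$, where $Q_k=\theta_k\E\err_k$ with $\theta_k$ between $\delta$ and $\alpha$;
\item[(c)] $\E\err_k\to0$.
\end{itemize}
Theorem 3.2 of \cite{LW} compares these factors with $\beta$, and Theorem 3.3 is the analogue of (a)--(c) for $s<N$.

\section{Convergence Analysis}
\setcounter{equation}{0}

We fix an iteration, drop the subscript $k$, and mark the next iterate with a prime. Put
\[
\br=\bu+A\bv=\bz+A\bx-\bb,\qquad \by=A^H\bu=A^H\bz,\qquad \bp=P\bu .
\]
Both steps keep $\bv$ in $\mathcal{R}(A^H)$, so
\begin{equation}\label{basic}
\lambda\|\bv\|^2\le\|A\bv\|^2,\qquad
\|\bp\|^2=\by^H(A^HA)^\dagger\by\le\|\by\|^2/\lambda,\qquad
\bu-\bp=\br-P\br .
\end{equation}
The selected score, the largest score and the mean row score are
\[
g=g_{t_k},\qquad G=\max_t g_t,\qquad \bar g=\frac1F\sum_{i=1}^m\|A^{(i)}\|^2g_i .
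\]

\subsection{The accelerated greedy randomized augmented Kaczmarz method}

For AGRAK we have $g=G\ge\bar g$. We use this only at the end, so that \eqref{row}--\eqref{size} are valid for any sample size. The first lemma recovers the constant $\eta$ of \cite{BW21} without computing the spectrum of the augmented matrix.

\begin{Lemma}\label{L1}
We have $\eta\err\le\|\br\|^2+\min\{2,\lambda\}\|\bp\|^2$.
\end{Lemma}
\begin{proof}
Let $\sigma=\sqrt\eta\le1$, so that $\sigma+\sigma^2=\min\{2,\lambda\}$. Since $A\bv=P\br-\bp$, \eqref{basic} and the Cauchy--Schwarz inequality give
\[
\sigma^2\|\bv\|^2\le\frac{\sigma}{1+\sigma}\|P\br-\bp\|^2\le\|P\br\|^2+\sigma\|\bp\|^2 .
\]
Now add $\sigma^2\|\bu\|^2\le\|\br-P\br\|^2+\sigma^2\|\bp\|^2$.
\end{proof}

First, we compute the effect of one step. A row step is an orthogonal projection onto a hyperplane through $(\bz_\star,\bx_\star)$, so
\begin{equation}\label{row}
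\err'=\err-g .
\end{equation}
A column step projects $\bu$ orthogonally onto $A_{(j)}^\perp$ and leaves $\bu-\bp$ unchanged. It then replaces the coordinate $A^{(i)}\bv/\|A^{(i)}\|$ of $\bv$ along $(A^{(i)})^H$ by $-(\bu')^{(i)}/\|A^{(i)}\|$. With $\E_i$ denoting the average over the row drawn, we get
\begin{equation}\label{col}
\|\bu\|^2-\|\bu'\|^2=\|\bp\|^2-\|\bp'\|^2=g,\qquad
\E_i\err'=\err-g+\frac{\|\bu'\|^2-\|A\bv\|^2}{F}.
\end{equation}
After either step, the row just used has score zero. At the standard start, all rows do. In these cases Lemma \ref{L1} yields
\begin{equation}\label{max}
\eta\err\le\|\br\|^2+\|\by\|^2=\sum_t w_tg_t\le\gamma G .
\end{equation}
The one-step estimates will follow from these three formulas alone.

Second, we control the term $\|\bu'\|^2/F$ in \eqref{col}. The idea is that a column step may raise $\err$ slightly but lowers $\|\bp\|^2$ by $g$, while a row step does the opposite. Set
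\[
a=\frac mF+\frac1\lambda=\frac{m+\kappa}{\|A\|_F^2},\qquad
c=\frac{3\sqrt F}{\lambda}=\frac{3\kappa}{\|A\|_F},
\]
and suppose that $ac<1$. Then $\lambda^2>3\sqrt F\ge3\sqrt\lambda$, so $F\ge\lambda>2$ and $\eta=1$. The definition of the scores gives $\|\br\|^2\le F\bar g+mG$ and $\|\by\|^2\le FG$. Hence, in a column step,
\[
\|\bu'\|^2\le\|\bu\|^2\le\|\br\|^2+\|\bp\|^2\le F(\bar g+aG).
\]
A row step changes $\by$ by $-\br^{(i)}(A^{(i)})^H/w_i$, a vector of length at most $\sqrt g$. By \eqref{basic}, it therefore raises $\|\bp\|^2$ by at most $(2\|\by\|\sqrt g+g)/\lambda\le cG$. Thus, for any $\mu>0$, the quantity
\[
V=\err+\mu\|\bp\|^2
\]
satisfies
\begin{equation}\label{drift}
\begin{cases}
V'\le V-g+\mu cG & \text{in a row step},\\
\E_iV'\le V-\mu g+(\bar g-g)+aG & \text{in a column step}.
\end{cases}
\end{equation}
Moreover, by Lemma \ref{L1},
\begin{equation}\label{size}
V\le\|\br\|^2+(2+\mu)\|\bp\|^2\le F\big(\bar g+(2+\mu)aG\big).
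\end{equation}
We can now read off the main theorem.

\begin{theorem}\label{T1}
Let $s=N$ in Algorithm {\rm\ref{alg}}.

{\rm(i)} For every $A$ and every $k\ge1$, and also for $k=0$ with the standard start,
\begin{equation}\label{onestep}
\begin{cases}
\err_{k+1}\le\tilde\beta\,\err_k & \text{if } t_k\le m,\\
\E_k\err_{k+1}\le\tilde\beta\,\err_k+\|\bu_{k+1}\|^2/F & \text{if } t_k>m.
\end{cases}
\end{equation}
If $t_k>m$, we also have
\begin{equation}\label{theta}
\E_k\err_{k+1}\le\alpha\|\bv_k\|^2+\delta\|\bu_k\|^2+\frac{1+2\lambda}{F}\|\bu_k\|^2 .
\end{equation}

{\rm(ii)} If $\|A\|_F^3>3\kappa(m+\kappa)$, that is, if $ac<1$, then for all $k\ge0$,
\[
\E\err_k\le(2+a)\rho^k\err_0,\qquad\text{where}\quad
\rho=1-\frac{1-ac}{(1+c)(1+2a)^2F}<1 .
\]
\end{theorem}
\begin{proof}
Recall that $g=G\ge\bar g$. Inserting \eqref{max} into \eqref{row} and \eqref{col} gives \eqref{onestep}. By \eqref{basic} and \eqref{col}, a column step satisfies $\E_i\err'\le\alpha\|\bv\|^2+(1+1/F)\|\bu\|^2$. This gives \eqref{theta}, because $1-\delta\le2\lambda/F$ for $n\ge2$.

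For (ii), take $\mu=(1+a)/(1+c)$, so that $1-\mu c=\mu-a=(1-ac)/(1+c)$. Then \eqref{drift} and \eqref{size} give, for either kind of step,
\[
\E_kV'\le V-\frac{1-ac}{1+c}\,G,\qquad V\le(1+2a)^2FG .
\]
Hence $\E_kV'\le\rho V$. Iterate, and use $\err\le V\le(2+a)\err$.
\end{proof}

The comparison with the bound for GRAK is now immediate.

\begin{theorem}\label{T2}
We always have $\tilde\beta<\beta$. If $a,c\le1/20$, then $\rho<\tilde\beta<\beta$.
\end{theorem}
\begin{proof}
The first claim holds because $\gamma<m+2F$. Since $\min_tw_t\le1+F/m$ and $m\ge2$, we have $\gamma\ge3F/2$, and so $1-\tilde\beta\le2/(3F)$. If $a,c\le1/20$, then $1-\rho>3/(4F)$.
\end{proof}

\begin{remark}
The first line of \eqref{onestep} is assertion {\rm(a)}. Inequality \eqref{theta} gives {\rm(b)} whenever $F\gg1+\lambda$. As $F\ge\lambda\,{\rm rank}(A)$, this includes all matrices of large norm and large rank. For arbitrary $A$, the second line of \eqref{onestep} gives a column factor below $\beta$, up to the noise term that is discarded in {\rm\cite{LW}}. Part {\rm(ii)} is assertion {\rm(c)} with an explicit meaning for $F\gg1$. Its hypothesis, and that of Theorem {\rm\ref{T2}}, can be met for any system by multiplying \eqref{sys} by a large constant, which changes none of $\bx_\star$, $m$ and $\kappa$.
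\end{remark}

\begin{remark}
The average in \eqref{col} is the computation behind the noisy Kaczmarz bounds of {\rm\cite{Ne,ZF}}. The use of a vanishing score in \eqref{max} follows {\rm\cite{BW18,DG,JWJ}}. Weighting two quantities whose mutual gains have product less than one is the familiar small-gain device of control theory. What we add is the choice of the pair $\err$, $\|\bp\|^2$.
\end{remark}

\subsection{The method with simple random sampling}

Let $\nu=N/s$. The loss caused by sampling is measured by the total of the scores that beat the selected one,
\[
D=\sum_{t:\,g_t>g}g_t .
\]
We bound it by counting samples according to their largest score, as De Loera, Haddock and Needell \cite{DHN} do for the sampling Kaczmarz--Motzkin method.

\begin{Lemma}\label{L2}
We have $\E_kD\le(\nu-1)\E_kg$.
\end{Lemma}
\begin{proof}
Fix $t$, and let $\ell\le N-1$ be the number of indices with score less than $g_t$. There are $\binom{\ell}{s}$ samples with $g<g_t$, and $\binom{\ell}{s-1}$ samples whose unique maximizer is $t$. Also $\binom{\ell}{s}\le\frac{N-s}{s}\binom{\ell}{s-1}$. Multiply by $g_t/\binom Ns$ and sum over $t$.
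\end{proof}

Put $\omega=\max_i\|A^{(i)}\|^2/F$ and $w_{\max}=\max_tw_t$. Separating the scores above $g$ from the others, we find
\begin{equation}\label{miss}
G\le g+D,\qquad \bar g\le g+\omega D,\qquad \sum_tw_tg_t\le\gamma g+w_{\max}D,
\end{equation}
where the last inequality uses a vanishing score, as in \eqref{max}.

First, \eqref{max}, \eqref{miss} and Lemma \ref{L2} give $\eta\err\le(\gamma+(\nu-1)w_{\max})\E_kg$. By \eqref{row} and \eqref{col},
\begin{equation}\label{hat}
\E_k\err_{k+1}\le\hat\beta\,\err_k+\frac{\|\bu_k\|^2}{F},\qquad
\hat\beta=1-\frac{\eta}{\gamma+(\nu-1)w_{\max}} .
\end{equation}

Second, suppose that
\[
\tau=(\nu-1)\omega+\nu\max\{a,c\}<1 .
\]
Then $ac<1$, and we take $\mu=1$. Both right-hand sides in \eqref{drift} are at most $V-g+\omega D+\max\{a,c\}G$. Averaging this bound and \eqref{size} over the sample, with the help of \eqref{miss} and Lemma \ref{L2}, we obtain
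\[
\E_kV'\le V-(1-\tau)\E_kg,\qquad V\le(1+3\tau)F\,\E_kg .
\]
Since $\err\le V\le2\err$, we have proved the following theorem.

\begin{theorem}\label{T3}
For every $A$ and $s$, Algorithm {\rm\ref{alg}} satisfies \eqref{hat} for $k\ge1$, and also for $k=0$ with the standard start. If $\tau<1$, then for all $k\ge0$,
\[
\E\err_k\le2\hat\rho^{\,k}\err_0,\qquad\text{where}\quad
\hat\rho=1-\frac{1-\tau}{(1+3\tau)F}<1 .
\]
\end{theorem}

\begin{remark}
For a fixed sampling ratio and rows of comparable norms, $(\nu-1)\omega=O(1/m)$. Thus $\tau<1$ is an explicit form of the two assumptions in {\rm\cite{LW}}, that $m$ and $F$ are large. If $\tau\le1/10$, then $1-\hat\rho>2/(3F)$, so $\hat\rho<\tilde\beta<\beta$. The proof of \eqref{theta} applies to every column step, conditionally on the sample. The factor $\hat\beta$, however, must be understood as an average over samples: at the standard start, a sample consisting of rows makes no progress.
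\end{remark}

\section{Two counterexamples to the uncorrected statement}
\setcounter{equation}{0}

In this section, we run AGRAK with the standard start on
\[
A=\begin{bmatrix}\bh&0\\0&T\end{bmatrix}\in\mathbb{R}^{m\times2},\qquad
\bb=-A_{(1)}+\bz_\star,\qquad 0\ne\bz_\star\in\mathcal{R}(A)^\perp,
\]
where $T$ and the entries $h_1,\ldots,h_{m-1}$ of $\bh$ are positive. The last entries of $\bu$ and $\bv$ remain zero, as do the scores of the last row and the last column. Write $\bv=(v,0)^T$ and $\bu^{(i)}=-h_if_i$ for $i<m$, and let $\bar f=\sum_ih_i^2f_i/\|\bh\|^2$. In these variables the algorithm reads as follows.
\begin{itemize}
\item Row $i<m$ has score $h_i^2(v-f_i)^2/(1+h_i^2)$. Its step replaces both $v$ and $f_i$ by $f_i+(v-f_i)/(1+h_i^2)$.
\item Column 1 has score $\|\bh\|^2\bar f^{\,2}$. Its step subtracts $\bar f$ from every $f_i$. It then sets $v=f_i$ if a row $i<m$ is drawn, and keeps $v$ if the last row is drawn.
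\end{itemize}
Initially $v=1$ and all $f_i=1$. So iteration 0 is a column step, and it makes all $f_i=0$. With probability $T^2/F$ we still have $v=1$; otherwise the error is zero from then on.

\subsection{The factor for column steps}

Take $\bh=(h,h,h,h)^T$ and $T=2h$ with $h\ge2$. Then $F=8h^2$, $\alpha=1/2$ and $\delta=0$. On the event that the error is nonzero, iteration 1 is a row step. It sets $v$ and one $f_i$ equal to $\xi=1/(1+h^2)$, so that $\err_2=(1+h^2)\xi^2$. The column score $h^2\xi^2/4$ now exceeds the largest row score $h^2\xi^2/(1+h^2)$. Hence iteration 2 is a column step, and $\|\bu_3\|^2=3h^2\xi^2/4$. It follows that
\[
\E\err_3\ge\frac34\cdot\frac{h^2}{1+h^2}\,\E\err_2 .
\]
As $F\to\infty$, the coefficient tends to $3/4>\alpha$. Thus assertion (b) does not follow from $F\gg1$.

\subsection{Divergence for any prescribed Frobenius norm}

Fix $F\ge4$. For large integers $K$ and $M$ to be chosen, let $m=M+2$ and
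\[
\varepsilon=1/K,\qquad h_1^2=\varepsilon,\qquad h_2^2=\cdots=h_{M+1}^2=\varepsilon^2/M,\qquad T^2=F-\varepsilon-\varepsilon^2 .
\]
Call rows $2,\ldots,M+1$ {\it light}. We follow paths on which their values $f_i$ are all equal, so a state is a triple $(f_1,f_2,v)$. A {\it round} is a step on row 1 followed by a step on column 1. We check below that AGRAK does select these steps.

First, we describe a round that starts with $\bar f=0$ and $d=v-f_1\ne0$. Put $q=(1+\varepsilon)^{-2}$. The row step raises $f_1$ by $d/(1+\varepsilon)$, and gives $v=f_1$ and $\bar f=qd$. The column step lowers every $f_i$ by $qd$ and restores $\bar f=0$. If it draws the last row, $d$ is replaced by $qd$. If it draws a light row, the new state is $f_2S$, where $S=(-\varepsilon,1,1)$.

Second, we start from $S$, where $d=1+\varepsilon$. A {\it cycle} of length $j\le K$ consists of $j-1$ rounds that draw the last row, followed by one that draws a light row. It takes $S$ to $\Lambda_jS$ and has probability $\pi_j$, where
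\[
\Lambda_j=1-(1+\varepsilon)(q+\cdots+q^j)\le1-\frac j8,\qquad
\pi_j=\Big(\frac{T^2}F\Big)^{j-1}\frac{\varepsilon^2}F\ge\frac1{2FK^2}.
\]
Here we used $q^K\ge e^{-2}>1/8$ and $(1-2\varepsilon/F)^K\ge1-2/F\ge1/2$. Therefore
\[
R=\sum_{j=1}^K\pi_j\Lambda_j^2\ge\frac1{2FK^2}\sum_{j=8}^K\Big(\frac j8-1\Big)^2\longrightarrow\infty\qquad(K\to\infty),
\]
and we fix $K$ with $R>1$. Note also that one round which draws a light row takes the state $(0,0,1)$, reached in iteration 0, to $-qS$.

Third, we choose $M$. Up to scaling, only finitely many nonzero states occur in the rounds just described, and they do not depend on $M$. In each of them the prescribed index has a positive score independent of $M$, the light rows have scores $O(1/M)$, and all other scores vanish. Scaling a state does not change the order of its scores. Hence, for large $M$, AGRAK selects exactly the prescribed steps.

Thus the state after three iterations is $-qS$ with some probability $\pi_0>0$. The paths that go on to complete $\ell$ cycles do so within $2K\ell$ further iterations, and different sequences of cycle lengths define disjoint events. Summing over these sequences gives
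\[
\sum_{k=0}^{3+2K\ell}\E\|\bv_k\|^2\ge\pi_0\,q^2R^\ell,\qquad \ell=1,2,\ldots
\]
The right-hand side grows exponentially in $\ell$, while the number of terms on the left grows linearly. This proves the following theorem.

\begin{theorem}\label{T4}
For every $F\ge4$ there is an inconsistent system \eqref{sys}, with $A$ of full column rank and $\|A\|_F^2=F$, on which AGRAK with the standard start satisfies $\sup_k\E\|\bx_k-\bx_\star\|^2=\infty$.
\end{theorem}

In this example $0<\delta<1$, so $\delta\,\E\|\bu_k\|^2/F\le Q_k/F$ for all $k$. The hypothesis of \cite{LW} therefore holds uniformly in $k$ as $F\to\infty$.

\section{Concluding Remarks}

The convergence of both methods of Li and Wu rests on one observation: row steps decrease the squared error, column steps decrease $\|P(\bz_k-\bz_\star)\|^2$, and for large $\|A\|_F$ neither kind of step undoes much of the other's work. A weighted sum of the two quantities then contracts in expectation at every iteration, with no term omitted. Theorem \ref{T4} shows that the meaning of ``large'' has to depend on the matrix. We do not claim that the threshold in Theorem \ref{T1} is sharp, and we leave open the best dependence on $m$ and $\kappa$.

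\end{document}
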